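# Assisted Entanglement Distillation Beyond the Minimum Cut Coherent Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entanglement distillation between Alice and Bob from many copies of a finite-dimensional mixed state, when each of several helpers measures once and broadcasts the result. The standard general lower bound is the minimum cut coherent information of Dutil and Hayden. We prove a stronger bound, valid for every state and any number of helpers, in which sets of helpers are replaced by groups of Weyl operators and both recipients decode. It gives the exact rate for CSS states with noiseless helpers and independent dephasing channels at the two recipients, provided that one channel is a Pauli channel or the recipients' code symbols are independent. For a three-qubit family this rate is of order $\epsilon^2$, while the earlier bound is $O(\epsilon^{5/2})$ even after arbitrary LOCC preprocessing of blocks of any fixed size. We also show that feedback to a helper can raise the optimal rate by an arbitrarily large factor.

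## 1 Introduction

The stations of a quantum network can help two distant parties become entangled by measuring their own systems and announcing the outcomes. When the network is in a pure state, the optimal rate is the smallest entropy across a cut separating the two parties [2,3]. Real networks are noisy, and for mixed states Dutil and Hayden [1, Theorems 8 and 14] proved

$$
D_A^\infty(\psi)\ge\max\{I(A\rangle B),\,I^c_{\min}(\psi)\},\qquad I^c_{\min}(\psi):=\min_T I(AC_T\rangle BC_{\bar T}),\tag{1}
$$

where $T$ ranges over the sets of helpers. Colomer and Winter [4] later treated the one-shot and compound settings with simultaneous measurements. To our knowledge, the best general single-letter bound is still (1), optimized over local preprocessing and over the direction of the coherent information (see [5, Lemma 11]).

Bound (1) charges every cut with the entropy of the whole state, wherever the noise arose. In this paper we reduce that charge by letting the helpers use correlated, structured measurements, and by letting Alice decode as well as Bob. The general result is Theorem 6. For one helper, it has the following consequence. Split the helper's system as $UQ$, choose a basis of $U$, and let Alice choose an isometry $A\to A_0A_1$ for each basis label. Then

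$$
D_A^\infty(\psi)\ge\min\{I(U:A),I(U:B)\}-I(U:RA_1)+\min\{I(A_0\rangle BQU),\,I(A_0Q\rangle BU)\},\tag{2}
$$

where $R$ purifies $\psi$ and the entropies are evaluated with $U$ measured. Trivial $U$ and $A_1$ give $I^c_{\min}$. Other choices give the optimal rate on states for which (1) is zero.

Several ingredients have precedents. Smolin, Verstraete and Winter [2] used a code that both recipients decode, for pure states. Its multi-user form is the communication for omniscience of Csiszár and Narayan [6], analyzed with polymatroids by Chan [7] and made coherent for GHZ distillation in [8,5]. Correlated linear codes go back to Körner and Marton [9]. They underlie the hashing protocols for GHZ and CSS states [10,11], and constraints indexed by subspaces appear in [11]. Our entropy formula is an analogue of the minimum cut formula for random tensors [12], and our decoding step follows state merging [3]. Smoothing each term of an expansion separately is an idea of [4,13]. It avoids simultaneous typicality, which fails in general [14].

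**Structure of the paper:** Section 2 recalls the task. Section 3 introduces the entropies in our bound, and Section 4 proves the bound and its explicit form. Section 5 derives exact rates and compares them with (1). Two technical proofs are left to the appendix.

**Notation:** All systems are finite dimensional and logarithms are binary. The helpers are indexed by $M=\{1,\dots,m\}$ and hold $C=C_1\cdots C_m$. For $T\subseteq M$ we write $\bar T=M\setminus T$, and $C_T$ denotes the corresponding systems. Similar subscripts denote direct sums of vector spaces, and $t(T)=\sum_{i\in T}t_i$. The letter $S$ denotes classical or quantum entropy, $S(\rho\|\sigma)$ is the relative entropy, and $I(A\rangle B)=S(B)-S(AB)$. LOCC stands for local operations and classical communication.

## 2 The Task

The parties share $\psi^{\otimes n}$. Each helper performs a POVM, without seeing any other outcome, and broadcasts the result. If the joint outcome $j$ has probability $P(j)$ and leaves Alice and Bob with $\psi_j$, the asymptotic entanglement of assistance [1] is

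$$
D_A^\infty(\psi)=\lim_{n\to\infty}\frac1n\sup\sum_jP(j)D(\psi_j).
$$

Here $D$ is the two-way distillable entanglement and the supremum is over the POVMs. A local channel at a helper can be absorbed into the POVM, so all our lower bounds may be applied after such channels. In particular, discarding the helpers gives the term $I(A\rangle B)$ in (1).

We use the hashing inequality [15] and the relative entropy bound [16]:

$$
I(A\rangle B)_\rho\le D(\rho)\le S(\rho\|\sigma)\quad\text{for every separable state }\sigma.\tag{3}
$$

Let $D_{\rm LOCC}$ be the optimal rate when all parties communicate freely. Merging the parties on each side of a cut shows that

$$
D_A^\infty(\psi)\le D_{\rm LOCC}(\psi)\le\min_TD(\psi^{AC_T|BC_{\bar T}}).\tag{4}
$$

## 3 Twirled Entropies

### 3.1 Definitions

Fix an odd prime $p$ and embed each $C_i$ into some number $a_i$ of $p$-dimensional qudits. The Weyl (generalized Pauli) operators $W_v$ on $C$ are labelled by the symplectic space $V=\bigoplus_iV_i$, where $V_i=\mathbb F_p^{2a_i}$. For subspaces $G,H$, put

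$$
\mathcal T_G\rho=\frac1{|G|}\sum_{g\in G}W_g\rho W_g^\dagger,\qquad \lambda(H|G)=\log\frac{|H|}{|H\cap G|}.
$$

The state $\mathcal T_{G+H}\rho=\mathcal T_G\mathcal T_H\rho$ is a mixture of $|H|/|H\cap G|$ unitary conjugates of $\mathcal T_G\rho$. Hence

$$
S(\mathcal T_H\rho)\le S(\mathcal T_{G+H}\rho)\le S(\mathcal T_G\rho)+\lambda(H|G).\tag{5}
$$

**Definition 1.** A *scheme* of length $k$ is a subspace $L=\bigoplus_iL_i$ of $V^k$ in which each $L_i\le V_i^k$ is Lagrangian, meaning $L_i=L_i^\perp$. Its *profile* is $\ell(G)=\frac1k\log|L\cap G^k|$ for $G\le V$. For a system $Y$ disjoint from $C$, define

$$
F_Y(G)=S(\mathcal T_G\psi^{CY})-\ell(G),\qquad \Sigma(Y)_\psi=\min_{G\le V}F_Y(G).
$$

A scheme specifies a complete stabilizer measurement for each helper, and $\mathcal T_L$ dephases $C^k$ in the resulting product basis. Whatever the length of the scheme, $\Sigma$ involves only one copy of $\psi$. The cuts in (1) correspond to particular subspaces, since $F_Y(V_{\bar T})=S(YC_T)$.

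**Definition 2.** Given a scheme and a state $\psi$ with purifying system $R$, a subspace $G\le V$ is *transferable to Alice* if $F_{BR}(G)<F_{BR}(H)$ for every proper subspace $H$ of $G$. The *transfer* of such a subspace applies to $\psi$ the isometry

$$
|G|^{-1/2}\sum_{g\in G}|g\rangle^{A'}\otimes W_g,
$$

where the new register $A'$ belongs to Alice. Transfers to Bob are defined in the same way using $F_{AR}$.

A transfer is a nonlocal operation. We will see that the recipient can reproduce its effect alone, once the helpers have measured.

### 3.2 Basic properties

Let $n$ be a multiple of $k$, and let $O$ be uniform among the $n\times n$ matrices over $\mathbb F_p$ with $O^{\mathsf T}O=I$. Acting on the second factor of $V^n=V\otimes\mathbb F_p^n$, it preserves the symplectic form and every subspace $G^n$. Therefore

$$
L_O:=O\,L^{\oplus n/k}
$$

is a scheme of length $n$ with the same profile as $L$. This is the measurement our helpers perform. The following lemma is proved in Appendix A.2.

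**Lemma 3 (Covering).** Let $\rho=\psi^{CY}$, $G\le V$ and $\kappa\ge0$. Suppose that $F_Y(G)<F_Y(H)+\kappa$ for every proper subspace $H$ of $G$. Let $N$ be the span of $\lceil n\kappa/\log p\rceil$ uniform vectors of $G^n$, independent of each other and of $O$. Then

$$
\mathbb E\,\big\|\mathcal T_{(L_O\cap G^n)+N}\,\rho^{\otimes n}-(\mathcal T_G\rho)^{\otimes n}\big\|_1\to0.
$$

**Proposition 4 (Entropy formula).** For $\rho=\psi^{CY}$,

$$
\lim_{n\to\infty}\frac1n\,\mathbb E\,S(\mathcal T_{L_O}\rho^{\otimes n})=\log d_C+\Sigma(Y)_\psi.
$$

**Proof:** For every $G$, inequality (5) gives

$$
S(\mathcal T_{L_O}\rho^{\otimes n})\le nS(\mathcal T_G\rho)+\lambda(L_O|G^n)=n\big(\log d_C+F_Y(G)\big).
$$

For the other direction, note that $F_Y(V)=S(Y)$. Lemma 3 thus applies with $G=V$ and any $\kappa>S(Y)-\Sigma(Y)$. By (5) and the Fannes inequality,

$$
\mathbb E\,S(\mathcal T_{L_O}\rho^{\otimes n})\ge\mathbb E\,S(\mathcal T_{L_O+N}\rho^{\otimes n})-n\kappa-\log p=n\big(\log d_C+S(Y)-\kappa\big)-o(n).
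$$

Now let $\kappa$ decrease to $S(Y)-\Sigma(Y)$. $\square$

To build schemes, we use the fact that random subspaces have small intersections.

**Lemma 5.** Let $E=\bigoplus_{i\in M}E_i$ be a finite vector space over $\mathbb F_p$. Let $N_i\le E_i^k$ be independent random subspaces of fixed sizes, with all nonzero vectors of $E_i^k$ equally likely to lie in $N_i$. Then some realization of $N=\bigoplus_iN_i$ satisfies, for all $G\le E$,

$$
\tfrac1k\log|N\cap G^k|\le\max_T\big\{\tfrac1k\log|N_T|-\lambda(E_T|G)\big\}+O(1/k).
$$

The implied constant depends only on $E$ and $m$.

**Proof:** At most $|G\cap E_T|^k$ vectors of $G^k$ have nonzero components exactly in $T$. Each lies in $N$ with probability at most $|N_T|/|E_T|^k$. Sum over $T$, then apply Markov's inequality and a union bound over the subspaces $G$. $\square$

## 4 Achievable Rates

**Theorem 6.** Let $\psi^{ABC_1\cdots C_m}$ be any state, and fix a scheme. Let $\omega$ be obtained from $\psi$ by finitely many steps, each of which is either an LOCC channel between Alice and Bob or the transfer of a subspace that is transferable for the current state. Then

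$$
D_A^\infty(\psi)\ge\Sigma(B)_\omega-\Sigma(AB)_\omega,\tag{6}
$$

where $A$ and $B$ denote everything that Alice and Bob hold in $\omega$.

**Proof:** The helpers measure $L_O$ and broadcast the outcome $j$. The state becomes $\mathcal T_{L_O}\psi^{\otimes n}$, with $C^n$ now a classical register containing $j$. We claim that an LOCC channel between Alice and Bob, depending on $O$ and $j$, converts it to $\mathcal T_{L_O}\omega^{\otimes n}$ with vanishing expected error in trace norm. By the triangle inequality and contractivity, it suffices to treat one step.

An LOCC step commutes with the twirl, so Alice and Bob apply it to every copy.

Suppose the step transfers $G$ to Alice, taking $\psi$ to $\hat\psi$. Then $\hat\psi^{CBR}=\mathcal T_G\psi^{CBR}$. Use Lemma 3 with $Y=BR$ and $\kappa=0$, and apply $\mathcal T_{L_O}$ to both terms. This gives

$$
\mathbb E\,\big\|\mathcal T_{L_O}(\psi^{CBR})^{\otimes n}-\mathcal T_{L_O}(\hat\psi^{CBR})^{\otimes n}\big\|_1\to0.\tag{7}
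$$

Let $|\psi_j\rangle$ and $|\hat\psi_j\rangle$ be the unnormalized vectors obtained by projecting $C^n$ onto $|j\rangle$ in the two $n$-copy purifications. The states in (7) are block diagonal in $j$. Applying Uhlmann's theorem to each block gives isometries $\Upsilon_j$ on Alice's system such that $\sum_j\langle\hat\psi_j|\Upsilon_j|\psi_j\rangle$ equals their fidelity. By (7), this fidelity tends to one in expectation. Thus $\sum_j|j\rangle\Upsilon_j|\psi_j\rangle$ is close to $\sum_j|j\rangle|\hat\psi_j\rangle$. Dephasing $j$ and tracing out $R^n$ proves the claim. Transfers to Bob are symmetric.

By monotonicity of $D$ and the hashing inequality, $\sum_jP(j)D(\psi_j)$ is at least $S(C^nB^n)-S(C^nA^nB^n)$, evaluated on the converted state. The claim, the Fannes inequality and Proposition 4 show that this has expectation $n(\Sigma(B)_\omega-\Sigma(AB)_\omega)+o(n)$. Some fixed $O$ does at least as well as the average. $\square$

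Dutil and Hayden observed that on a chain of repeaters, distilling each link and then swapping can beat (1). For the following chains, (6) contains that hierarchical rate too.

**Example 1.** Join $A,C_1,\dots,C_m,B$ by independent Bell-diagonal pairs of $p$-dimensional qudits, with entropies $h_0,\dots,h_m<\log p$. Then $I^c_{\min}\le\log p-\sum_jh_j$. We show that (6) approaches $\log p-\max_jh_j$.

Use complex conjugate Weyl operators at the left end of every link, so that the Weyl expansion of a link contains only labels $(v,v)$. Fix $\max_jh_j<t<\log p$, and take a random isotropic subspace $N\le(\mathbb F_p^2)^k$ of size $2^{kt+O(1)}$. With probability tending to one, it has two properties. Its syndrome identifies the error on each link with vanishing failure probability, as in hashing [17]. Also $|N\cap H^k|=1$ for every line $H\le\mathbb F_p^2$, by a union bound. Give each helper

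$$
L_i=\{(v,w):v,w\in N^\perp,\ v-w\in N\}.
$$

The label space of the helper's qudit on link $0$ has profile $t+o(1)$, and its proper subspaces have profile zero. Twirling it raises $S(CBR)$ by $h_0<t$, so it is transferable to Alice. After the transfer this qudit is maximally mixed and purified by Alice alone. She can therefore make link $0$ perfect. Call the result $\omega$.

The only terms of $(\omega^{CB})^{\otimes k}$ surviving $\mathcal T_L$ have labels in $N$ on links $1,\dots,m$. The twirled state is thus maximally mixed given the $m$ syndromes, whose entropies are $kh_j-o(k)$. The first inequality in the proof of Proposition 4, applied to $L$ itself, gives

$$
\Sigma(B)_\omega\ge\log p-mt+\textstyle\sum_{j\ge1}h_j-o(1).
$$

The subspace spanned by the labels $(v,v)$ of links $1,\dots,m-1$ fixes $\omega$ and has profile at least $(m-1)t-o(1)$. Hence $\Sigma(AB)_\omega\le\sum_{j\ge1}h_j-(m-1)t+o(1)$. The difference is at least $\log p-t-o(1)$, as claimed.

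We next derive a bound for arbitrary states that makes no reference to schemes. After a local isometry, split $C_i=U_iQ_i$ and choose a basis of each $U_i$, so that

$$
|\psi\rangle=\sum_u\sqrt{P(u)}\,|u\rangle^U|\psi_u\rangle^{ABQR}.
$$

Entropies in which the letter $U$ appears are evaluated with $U$ measured in this basis. Define

$$
\Gamma=\min_TI(AU_T:BU_{\bar T})-I(A:B|U).
$$

Let $\hat\psi$ be the state obtained by the map $|u\rangle^U\mapsto|u\rangle^U|u\rangle^{A'}|u\rangle^{B'}$, with $A'$ given to Alice and $B'$ to Bob.

**Theorem 7.** For every state $\psi$, every such splitting, and every $\omega$ obtained from $\hat\psi$ by an LOCC channel between Alice and Bob,

$$
D_A^\infty(\psi)\ge I^c_{\min}(\omega)+\Gamma-S(U).\tag{8}
$$

In particular, for any isometries $A\to A_0A_1$ depending on $u$,

$$
D_A^\infty(\psi)\ge\Gamma-I(U:RA_1)+\min_TI(A_0Q_T\rangle BQ_{\bar T}U).\tag{9}
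$$

For $m=1$, (9) is (2). For trivial $U$ and $A_1$, its right side is $I^c_{\min}(\psi)$.

**Proof:** We first choose rates at which the helpers reveal information about $U$. Put $f_Y(T)=S(U_T|U_{\bar T}Y)$ and $c_i=\log d_{U_i}$. For $Y=A,B$, the function $g_Y(T)=c(T)-f_Y(T)$ vanishes at $\emptyset$ and is nondecreasing. It is submodular by strong subadditivity. For two such functions, Edmonds' polymatroid intersection theorem [18] provides $y\ge0$ with $y(T)\le\min\{g_A(T),g_B(T)\}$ for all $T$ and $y(M)=\min_T\{g_A(T)+g_B(\bar T)\}$. The vector $t=c-y$ then satisfies $0\le t_i\le c_i$ and

$$
t(T)\ge\max\{f_A(T),f_B(T)\},\qquad t(M)=\max_T\{f_A(T)+f_B(\bar T)\}=S(U)-\Gamma.\tag{10}
$$

The last equality follows by expanding the entropies.

*The scheme.* Choose a prime $p$ with $\log p>c(M)+1$. Embed each $U_i$ in one qudit, respecting its basis, and embed $Q_i$ in further qudits. Let $\mathcal Z_i\le V_i$ label the diagonal Weyl operators on $U_i$, and put $\mathcal Z=\bigoplus_i\mathcal Z_i$. Fix $0<\delta<1$.

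Apply Lemma 5 twice: once to uniformly random subspaces $N_i\le\mathcal Z_i^k$ of size $2^{k(t_i+\delta)+O(1)}$, and once to uniformly random Lagrangians $L_i^0\le V_i^k$. With these realizations, set

$$
L_i=(L_i^0\cap N_i^\perp)+N_i.
$$

Since $N_i\subseteq N_i^\perp$, we have $L_i^\perp=(L_i^0+N_i)\cap N_i^\perp=L_i$. So $L$ is a scheme.

*The transfers.* Let $\rho=\psi^{CBR}$ and let $H$ be a proper subspace of $\mathcal Z$. Since $N\subseteq L\cap\mathcal Z^k$, Lemma 5 gives

$$
\ell(\mathcal Z)-\ell(H)\ge\tfrac1k\lambda(N|H^k)\ge\min_T\big\{t(\bar T)+\delta|\bar T|+\lambda(\mathcal Z_T|H)\big\}-O(1/k).\tag{11}
$$

Purity implies $S(\mathcal T_{\mathcal Z_T}\rho)=S(U_TA)$. By (5) and (10), for every $T$,

$$
S(\mathcal T_{\mathcal Z}\rho)-S(\mathcal T_H\rho)\le f_A(\bar T)+\lambda(\mathcal Z_T|H)\le t(\bar T)+\lambda(\mathcal Z_T|H).
$$

Every term of the minimum in (11) with $T\ne M$ therefore exceeds this entropy difference by at least $\delta$. So does the term $T=M$: it is at least $\log p$, while the difference is at most $S(U|A)\le c(M)$. For large $k$, then, $\mathcal Z$ is transferable to Alice.

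Followed by a Fourier transform on $A'$, this transfer copies $u$ into $A'$. It leaves all the entropies $S(U_TB)$ unchanged, so the same argument lets us transfer $\mathcal Z$ to Bob next. We reach $\hat\psi$, and Theorem 6 applies to $\omega$.

*The rate.* The subspace $L\cap L^0$ has index at most $|N|$ in $L$. Lemma 5 for $L^0$ thus gives, for all $G\le V$,

$$
\ell(G)\le t(M)+m\delta+\max_T\{\log d_{C_T}-\lambda(V_T|G)\}+O(1/k).
$$

By (5), $S(\mathcal T_G\omega^{CB})+\lambda(V_T|G)\ge\log d_{C_T}+S(BC_{\bar T})_\omega$. Consequently

$$
\Sigma(B)_\omega\ge\min_TS(BC_{\bar T})_\omega-t(M)-m\delta-O(1/k).
$$

The choice $G=0$ gives $\Sigma(AB)_\omega\le S(ABC)_\omega$. Letting $k\to\infty$ and then $\delta\to0$ proves (8).

For (9), Alice applies the isometries controlled on $A'$ and discards $A_1$. The resulting state has entropy $S(RA_1)=I(U:RA_1)+S(A_0BQ|U)$. Bob's side of the cut $T$ has entropy $S(U)+S(BQ_{\bar T}|U)$, because both sides hold a copy of $u$. Substituting into (8) gives (9). $\square$

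One case will be used below. Suppose $Q$ is trivial and every $|\psi_u\rangle$ is obtained from one state $|\theta\rangle^{ABR}$ by local unitaries on $A$ and $B$. In $\hat\psi$ the recipients can undo these unitaries. This leaves $\theta$ together with a pure state of entropy $S(U)$ across every cut. By (8),

$$
D_A^\infty(\psi)\ge\Gamma+I(A\rangle B)_{\theta'}\quad\text{for every LOCC image }\theta'\text{ of }\theta^{AB}.\tag{12}
$$

## 5 Optimal Rates for Dephased CSS States

Let $q$ be any prime, possibly $2$, and let $\mathcal C$ be a linear code over $\mathbb F_q$ whose coordinates are divided among the parties. We send Alice's and Bob's shares of the CSS state $\sum_{x\in\mathcal C}|x\rangle$ through independent dephasing channels. The purified state is

$$
|\psi\rangle=|\mathcal C|^{-1/2}\sum_{x\in\mathcal C}|x\rangle^{ABC}|e(x_A)\rangle^{R_A}|f(x_B)\rangle^{R_B},\tag{13}
$$

where $e(\cdot)$ and $f(\cdot)$ are arbitrary unit vectors and $R=R_AR_B$. A dephasing channel is a *Pauli* channel if it applies a random operator $Z^z:|a\rangle\mapsto e^{2\pi i\,z\cdot a/q}|a\rangle$, with $z$ drawn from any distribution.

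Write $\mathcal C[Y]$ for the codewords supported on the coordinates of $Y$. For $x$ uniform in $\mathcal C$, let $K_T$ be its class modulo $\mathcal C[AC_T]+\mathcal C[BC_{\bar T}]$. Each side of the cut $T$ can compute $K_T$. Entropies involving $K_T$ refer to (13) with $x$ measured.

**Theorem 8.** Let $\psi$ have the form (13). Suppose that $x_A$ and $x_B$ are independent for uniform $x\in\mathcal C$, or that at least one of the two channels is a Pauli channel. Then, for any number of helpers,

$$
D_A^\infty(\psi)=D_{\rm LOCC}(\psi)=\min_TS(K_T|R).
$$

**Proof:** Given $K_T$, the coordinates on the two sides of the cut are independent. Measuring $K_T$ therefore turns $\psi^{ABC}$ into a state $\sigma$ that is separable across the cut. As $\sigma$ is a pinching of $\psi$,

$$
S(\psi\|\sigma)=S(\sigma)-S(\psi)=S(K_T)+S(R|K_T)-S(R)=S(K_T|R).
$$

The upper bound follows from (3) and (4).

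For achievability, take $U_i=C_i$ with the Fourier basis, and put $c(Y)=\log|\mathcal C[Y]|$. The outcome $U_T$ is uniform on the annihilator of $\mathcal C[C_T]$, so

$$
I(U_T:U_{\bar T})=c(C)-c(C_T)-c(C_{\bar T}).\tag{14}
$$

For each possible $u$, the form $u\cdot x_C$ agrees on $\mathcal C$ with some form $a\cdot x_A+b\cdot x_B$. Thus $|\psi_u\rangle=(Z^{-a}\otimes Z^{-b})|\theta\rangle$ with $\theta=\psi_0$, and (12) applies.

We now compute $\Gamma$. Let $\mathcal A$ and $\mathcal A_T$ be the projections of $\mathcal C$ and $\mathcal C[AC_T]$ onto Alice's coordinates, so $\log|\mathcal A_T|=c(AC_T)-c(C_T)$. Measure $U_T$, and measure $BC_{\bar T}$ in the standard basis. Up to a diagonal unitary on $A$ depending only on $u_T$, the state of $AR_A$ is proportional to $\sum_a|a\rangle|e(a)\rangle$, summed over a coset of $\mathcal A_T$. This coset is uniform in $\mathcal A/\mathcal A_T$ and independent of $u_T$. Conditioning on $K_T$ likewise makes $x_A$ uniform on such a coset. Hence

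$$
S(A|U_T)=\log|\mathcal A|-c(AC_T)+c(C_T)+S(R_A|K_T).\tag{15}
$$

Let $K_*$ be the class of $x$ modulo $\mathcal C[AC]+\mathcal C[BC]$. Either $x_A$ or $x_B$ determines it. Given $K_*$, these two are independent and $x_A$ is uniform on a coset of $\mathcal A_M$. So for $T=M$ the last term of (15) equals $S(R_A|K_*)$. The analogous formulas hold for Bob. Counting classes gives

$$
S(K_T)-S(K_*)=c(AC)+c(BC)-c(C)-c(AC_T)-c(BC_{\bar T}).
$$

Combine this with (14) and (15), using that $R_A$ and $R_B$ are independent given $K_T$, and also given $K_*$. We obtain

$$
\begin{aligned}
\Gamma&=\min_T\big\{I(U_T:U_{\bar T})+S(A|U_T)-S(A|U)+S(B|U_{\bar T})-S(B|U)\big\}\\
&=\min_T\big\{S(K_T)-S(K_*)+S(R|K_T)-S(R|K_*)\big\}\\
&=\min_TS(K_T|R)-S(K_*|R).
\end{aligned}
$$

It remains to find an LOCC image $\theta'$ with coherent information $S(K_*|R)$. If $x_A$ and $x_B$ are independent, then $K_*$ is constant and discarding $\theta$ suffices.

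Otherwise, by symmetry, assume that Alice's channel applies $Z^z$ with probability $r(z)$. Then

$$
|\theta\rangle\propto\sum_{\kappa,z}\sqrt{r(z)}\;Z^z|\bar\kappa\rangle^A\,|z\rangle^{R_A}\,|\beta_\kappa\rangle^{BR_B}.
$$

Here $\kappa$ runs over the values of $K_*$, the $|\bar\kappa\rangle$ are uniform superpositions over distinct cosets of $\mathcal A_M$, and the unit vectors $\beta_\kappa$ have orthogonal supports on $B$. Alice measures the shift operators by elements of $\mathcal A_M$. She announces the outcome $s$, which is the restriction of $z$ to $\mathcal A_M$. The coherent information becomes

$$
S(K_*)+S(R_B|K_*)-S(R|s).
$$

Given $K_*$ and $s$, the system $R_A$ is pure, and different values of $s$ occupy orthogonal subspaces of $R_A$. Thus $S(R_A|K_*)=S(s)$ and $S(R)=S(s)+S(R|s)$. The coherent information therefore equals $S(K_*|R)$. $\square$

**Example 2.** For the code $x_A+x_B+x_C=0$ in $\mathbb F_q^3$, the symbols $x_A$ and $x_B$ are independent. For any two dephasing channels, Pauli or not,

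$$
D_A^\infty=\log q-\max\{S(R_A),S(R_B)\},\qquad I^c_{\min}=\log q-S(R_A)-S(R_B).
$$

Also $I(A\rangle B)=-S(R|x_C)\le0$. If both noise entropies equal $\frac12\log q$, bound (1) vanishes in both directions, while the optimal rate is $\frac12\log q$. For qubits, the achievability of this particular rate also follows from GHZ hashing [10].

Preprocessing blocks of a fixed size does not close the gap. Take $q=2$ in Example 2, and let both channels multiply the off-diagonal entries by $\epsilon$. The state is

$$
\psi_\epsilon=\tfrac18(I+Z_AZ_BZ_C)(I+\epsilon X_AX_C)(I+\epsilon X_BX_C).
$$

With $h$ the binary entropy, our bound gives $D_A^\infty(\psi_\epsilon)=1-h(\frac{1+\epsilon}2)\ge\epsilon^2/(2\ln2)$.

**Proposition 9 (Block preprocessing).** There is an absolute constant $c$ such that, whenever $0<k\epsilon\le1/8$, every LOCC channel $\Lambda$ among the three parties satisfies

$$
\tfrac1k\,I^c_{\min}\big(\Lambda(\psi_\epsilon^{\otimes k})\big)\le c\,k^2\epsilon^{5/2}.
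$$

The proof is in Appendix A.3. The channel may record measurement outcomes or discard the helper, and the state is symmetric in Alice and Bob. So every form of (1) mentioned in the introduction, applied to blocks of $k=o(\epsilon^{-1/4})$ copies, gives a vanishing fraction of our rate as $\epsilon\to0$.

Finally, Dutil and Hayden asked whether general LOCC is more powerful than broadcasting. For the states of Theorem 8 it is not, but in general it is. A single-copy separation was found by Gour and Spekkens [19].

**Proposition 10 (Feedback).** For every integer $k\ge1$ there is a tripartite state with $D_{\rm LOCC}=1$ and $D_A^\infty\le1/k$.

**Proof:** The helper shares one ebit with Bob and $k$ ebits with Alice. Each of Alice's qubits is independently replaced by an erasure flag with probability $1-1/k$. If she tells the helper which qubits survived, swapping achieves rate one. This is optimal since Bob holds one qubit.

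The state has a symmetric extension to $k$ Alices, obtained by giving each qubit to a uniformly random one of them and erasure flags to the others. This remains true for $n$ copies, conditioned on any outcome $j$ of the helper. The squashed entanglement $E_{sq}$ lies between $D$ and the logarithm of either local dimension [20]. It also satisfies $\sum_iE_{sq}(A_i:B)\le E_{sq}(A_1\cdots A_k:B)$ [21]. Hence $kD(\psi_j)\le n$. $\square$

## 6 Discussion

We obtained a lower bound on assisted distillation that contains the minimum cut coherent information for every state and needs no extra communication. It also contains the hierarchical hashing rate for Bell-diagonal chains of odd prime dimension, and it is optimal for the states of Theorem 8.

We have not found a formula for $D_A^\infty$ in general, and Proposition 10 shows that the cut bound (4) cannot be one. The restriction on block size in Proposition 9 is also necessary, since LOCC preprocessing of unbounded blocks can carry out an entire distillation protocol.

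Two questions seem natural. The first is to describe the set of profiles, which is a problem of linear algebra independent of the state. We have no bound on the scheme length needed to optimize (6). The second is whether (6) stays optimal for CSS states when the helpers' systems are dephased too.

## References

[1] N. Dutil and P. Hayden, Assisted entanglement distillation, Quantum Inf. Comput. 11, 496 (2011); arXiv:1011.1972.

[2] J. A. Smolin, F. Verstraete and A. Winter, Entanglement of assistance and multipartite state distillation, Phys. Rev. A 72, 052317 (2005).

[3] M. Horodecki, J. Oppenheim and A. Winter, Quantum state merging and negative information, Commun. Math. Phys. 269, 107 (2007).

[4] P. Colomer and A. Winter, Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks, arXiv:2304.12114.

[5] F. Salek and A. Winter, New protocols for conference key and multipartite entanglement distillation, arXiv:2308.01134.

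[6] I. Csiszár and P. Narayan, Secrecy capacities for multiple terminals, IEEE Trans. Inf. Theory 50, 3047 (2004).

[7] C. Chan, On tightness of mutual dependence upperbound for secret-key capacity of multiple terminals, arXiv:0805.3200.

[8] P. Vrana and M. Christandl, Distillation of Greenberger–Horne–Zeilinger states by combinatorial methods, IEEE Trans. Inf. Theory 65 (2019).

[9] J. Körner and K. Marton, How to encode the modulo-two sum of binary sources, IEEE Trans. Inf. Theory 25, 219 (1979).

[10] E. N. Maneva and J. A. Smolin, Improved two-party and multi-party purification protocols, arXiv:quant-ph/0003099.

[11] E. Hostens, J. Dehaene and B. De Moor, Hashing protocol for distilling multipartite Calderbank–Shor–Steane states, Phys. Rev. A 73, 042316 (2006).

[12] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, Holographic duality from random tensor networks, JHEP 11 (2016) 009.

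[13] H.-C. Cheng, L. Gao and M. Berta, Quantum broadcast channel simulation via multipartite convex splitting, arXiv:2304.12056.

[14] B. Collins, The failure of simultaneous quantum typicality, arXiv:2609.25726.

[15] I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A 461, 207 (2005).

[16] R., P., M. and K. Horodecki, Quantum entanglement, Rev. Mod. Phys. 81, 865 (2009).

[17] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Mixed-state entanglement and quantum error correction, Phys. Rev. A 54, 3824 (1996).

[18] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications* (1970).

[19] G. Gour and R. W. Spekkens, Entanglement of assistance is not a bipartite measure nor a tripartite monotone, arXiv:quant-ph/0512139.

[20] M. Christandl and A. Winter, "Squashed entanglement": an additive entanglement measure, J. Math. Phys. 45, 829 (2004).

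[21] M. Koashi and A. Winter, Monogamy of quantum entanglement and other correlations, Phys. Rev. A 69, 022309 (2004).

[22] M. Tomamichel, *Quantum Information Processing with Finite Resources*, Springer (2016).

[23] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, The $\chi^2$-divergence and mixing times of quantum Markov processes, J. Math. Phys. 51, 122201 (2010).

## Appendix A

### A.1 Standard facts

For an operator $X$ on the support of $\sigma\ge0$, put $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$.

(a) If $\sigma$ is a state, then $\|X\|_1\le\|X\|_\sigma$ by Hölder's inequality.

(b) For Hermitian $X$, the norm does not increase when a channel is applied to both $X$ and $\sigma$ [23]. If $\sigma\ge\sigma'/2$ and the supports agree, then $\|X\|_\sigma^2\le2\|X\|_{\sigma'}^2$, by operator monotonicity of the square root.

(c) For states, $S(\rho\|\sigma)\le\log\|\rho\|_\sigma^2=\log(1+\|\rho-\sigma\|_\sigma^2)$. This is the monotonicity of the sandwiched Rényi divergence in its order [22, Chapter 4].

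(d) Suppose $S(\rho\|\sigma)<\infty$ and $\delta>0$. The asymptotic equipartition property [22, Chapter 6] gives subnormalized states $\tau_n\le2^{n(S(\rho\|\sigma)+\delta)}\sigma^{\otimes n}$ with $\|\tau_n-\rho^{\otimes n}\|_1\to0$.

### A.2 Proof of Lemma 3

Conjugation by Weyl operators is a representation of the abelian group $G^n$. Every operator therefore decomposes into eigencomponents, $X=\sum_\chi X_\chi$, indexed by the linear functionals $\chi=(\chi_1,\dots,\chi_n)$ on $G^n$. The twirl over a subspace keeps exactly the components for which $\chi$ vanishes on that subspace.

Call $\bigcap_t\ker\chi_t\le G$ the *type* of $\chi$, and let $\Pi_H$ keep the components of type $H$. Then $\mathcal T_{H^n}=\sum_{H\le H'\le G}\Pi_{H'}$. By Möbius inversion, $\Pi_H$ is a linear combination of twirls with coefficients independent of $n$. It is thus bounded in trace norm uniformly in $n$. Put $\sigma=(\mathcal T_G\rho)^{\otimes n}=\Pi_G\rho^{\otimes n}$ and $\mathcal T=\mathcal T_{(L_O\cap G^n)+N}$. We have

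$$
\mathcal T\rho^{\otimes n}-\sigma=\sum_{H\subsetneq G}\mathcal T\,\Pi_H(\mathcal T_H\rho)^{\otimes n}.\tag{16}
$$

The number of terms is independent of $n$, so we may treat each separately.

Fix $H$ and let $r=\dim G/H$. Given a basis of $G/H$, a functional of type $H$ is a list of $r$ linearly independent vectors of $\mathbb F_p^n$. Since $p$ is odd, Witt's extension theorem shows that its orbit under the orthogonal group consists of all independent lists with the same Gram matrix.

The Gram matrix of a uniformly random list is a sum of $n$ independent matrices $xx^{\mathsf T}$, with $x$ uniform in $\mathbb F_p^r$. These matrices include zero and generate the additive group of symmetric matrices, so the sum tends to the uniform distribution on that group. The list is linearly independent with probability tending to one. For large $n$, every orbit therefore contains at least a fraction $\gamma=\frac12p^{-r(r+1)/2}$ of all functionals on $(G/H)^n$.

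Among all those functionals, the fraction vanishing on $L^{\oplus n/k}\cap G^n$ is $2^{-n(\ell(G)-\ell(H))}$. Independently, a nonzero functional vanishes on $N$ with probability at most $2^{-n\kappa}$. Each component of type $H$ thus survives $\mathcal T$ with probability at most

$$
\gamma^{-1}\,2^{-n(\ell(G)-\ell(H)+\kappa)}.\tag{17}
$$

Since $\mathcal T_G\rho$ is invariant under $G$, we have $S(\mathcal T_H\rho\|\mathcal T_G\rho)=S(\mathcal T_G\rho)-S(\mathcal T_H\rho)=:d$. By fact (d), we may replace $(\mathcal T_H\rho)^{\otimes n}$ in (16) by a subnormalized state $\tau_n\le2^{n(d+\delta)}\sigma$, at a cost of $o(1)$ in trace norm. This state satisfies $\|\tau_n\|_\sigma^2\le2^{n(d+\delta)}$.

Because $\sigma$ commutes with the Weyl operators of $G^n$, the eigencomponents of $\tau_n$ lie on its support and are orthogonal for $\|\cdot\|_\sigma$. Fact (a) and (17) now give

$$
\big(\mathbb E\|\mathcal T\Pi_H\tau_n\|_1\big)^2\le\mathbb E\|\mathcal T\Pi_H\tau_n\|_\sigma^2\le\gamma^{-1}\,2^{n(F_Y(G)-F_Y(H)-\kappa+\delta)}.
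$$

For small $\delta$, the exponent is negative by hypothesis. $\square$

### A.3 Proof of Proposition 9

Put $\eta=(1+\epsilon)^k-1\le2k\epsilon\le1/4$. Define $a$ and $b$ by $I+a=(I+\epsilon X_AX_C)^{\otimes k}$ and $I+b=(I+\epsilon X_BX_C)^{\otimes k}$. Both have operator norm at most $\eta$, and they commute with each other and with $\rho_{00}=[\frac18(I+Z_AZ_BZ_C)]^{\otimes k}$. For $s,t\in\{0,1\}$, let

$$
\rho_{st}=\rho_{00}(I+sa)(I+tb),\qquad\sigma_{st}=\Lambda(\rho_{st}).
$$

The state of interest is $\sigma_{11}$. We may assume $I(AC\rangle B)_{\sigma_{11}}\ge0$, and we will bound $I(A\rangle BC)_{\sigma_{11}}$.

The state $\rho_{00}$ is diagonal, $\rho_{10}$ is block diagonal in Bob's standard basis, and $\Lambda$ has product Kraus operators. Let $y$ index a Kraus operator together with a basis vector of Bob. Then

$$
\sigma_{00}=\sum_yP(y)\,\tau_y\otimes\beta_y,\qquad\sigma_{10}=\sum_yP(y)\,\tau_y'\otimes\beta_y,
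$$

where $\beta_y$ is a pure state of $B$, $\tau_y$ is a separable state of $AC$, and $\pm(\tau'_y-\tau_y)\le\eta\tau_y$. Write $\tau'_y=(1+w_y)\tau_y+\Delta_y$ with $\operatorname{Tr}\Delta_y=0$. Then $|w_y|\le\eta$, $\sum_yP(y)w_y=0$, and $\pm\Delta_y\le2\eta\tau_y$.

We first bound the average entropy of the $\tau_y$. We can write $\rho_{11}=(1-2\eta)\rho_{00}+2\eta\rho'$ for a state $\rho'$. Bob holds $k$ qubits of $\rho'$, so (3) gives $S(AC|B)_{\Lambda(\rho')}\ge-k$. Our assumption and the concavity of conditional entropy imply

$$
0\ge(1-2\eta)\sum_yP(y)S(\tau_y)-2\eta k,\qquad\text{so}\qquad\sum_yP(y)S(\tau_y)\le4\eta k.\tag{18}
$$

Next, write $\Delta_y=\tau_y^{1/2}Y\tau_y^{1/2}$, with $Y$ Hermitian of norm at most $2\eta$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\tau_y$, and put $\nu=1-\mu_1\le S(\tau_y)$. In the eigenbasis,

$$
\|\Delta_y\|_{\tau_y}^2=\sum_{i,j}\sqrt{\mu_i\mu_j}\,|Y_{ij}|^2.
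$$

Since $\sum_i\mu_iY_{ii}=0$, the term $i=j=1$ is at most $4\eta^2\nu$. By Cauchy–Schwarz, the terms with $i\ne1$ sum to at most $4\eta^2\sqrt\nu$, and so do those with $j\ne1$. Thus $\|\Delta_y\|_{\tau_y}^2\le12\eta^2\sqrt{S(\tau_y)}$. For $\Delta=\sum_yP(y)\Delta_y\otimes\beta_y$, fact (b), applied to the channel that replaces a classical label $y$ by $\beta_y$, and (18) give

$$
\|\Delta\|_{\sigma_{00}}^2\le\sum_yP(y)\|\Delta_y\|_{\tau_y}^2\le24\,\eta^2\sqrt{\eta k}.
$$

Finally, consider the state

$$
\tilde\sigma=\Lambda\big(\rho_{01}-\tfrac12\rho_{00}\big)+\sum_yP(y)\big(\tfrac12+w_y\big)\tau_y\otimes\beta_y.
$$

It is separable across $A|BC$, because $\rho_{01}-\frac12\rho_{00}$ is positive and block diagonal in Alice's standard basis. It satisfies $\frac12\sigma_{00}\le\tilde\sigma\le\frac32\sigma_{00}$, and

$$
\sigma_{11}-\tilde\sigma=\Lambda(\rho_{00}ab)+\Delta.
$$

By fact (b), $\|\Lambda(\rho_{00}ab)\|_{\sigma_{00}}\le\eta^2$. Combining (3) with facts (b) and (c), we conclude that

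$$
I(A\rangle BC)_{\sigma_{11}}\le S(\sigma_{11}\|\tilde\sigma)\le\frac4{\ln2}\Big(\eta^4+24\,\eta^2\sqrt{\eta k}\Big)=O\big(k^3\epsilon^{5/2}\big),
$$

with an absolute implied constant. Dividing by $k$ proves the proposition. $\square$
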